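\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times,algorithm,algpseudocode}
\newtheorem{assume}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{conj}{Conjecture}
\newcommand{\tT}{\widetilde{\Theta}}
\newcommand{\hT}{\widehat{\Theta}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}

\title{\LARGE\bf Learning Personalized Models under Spectral Heterogeneity:\\ Hard Offline, Easy Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study collaborative identification of $M$ linear systems that need not form clusters. A system may have peers whose dynamics are close to its own in spectral norm, but they are unknown, and each system may have far fewer rollouts than its dimension. We show that every system can attain the spectral-norm error rate of an oracle that knows its peers, up to an additive term that is only logarithmic in the dimension. Under the bipartite planted clique conjecture, no polynomial-time estimator can do so, even with adaptively designed experiments. Our main result is that this barrier disappears online. A polynomial-time algorithm predicts the next state of a system with $m$ peers at the oracle's accuracy, on any trajectory, at all but $8\log(M/m)$ time steps. Given a few rollouts with shared excitation, a related controller nearly attains the cost guarantee of $\mathcal H_\infty$ design with a known model. No warm start, separation or open-loop stability is assumed.
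\end{abstract}

\section{Introduction}

Robust control design needs a model together with a bound on its error in spectral norm \cite{dean}. For a system with $d$ states and inputs, such a bound takes at least $d$ samples. Similar systems can share this cost. If $k$ systems lie within spectral distance $\epsilon$ of each other and each supplies $N$ rollouts, pooling their data leaves a heterogeneity bias proportional to $\epsilon$ and a statistical error that decays as $1/\sqrt{kN}$ \cite{xin,wang}.

In a diverse fleet one must first decide whose data to pool. Toso, Wang and Anderson \cite{toso} proposed to alternate between cluster estimation and model estimation. Their analysis assumes identical dynamics within clusters, separated clusters, a warm start and $N\gtrsim d$. They asked for an online formulation, and for a method that needs neither the warm start nor the separation.

Later work has relaxed some of these conditions. Fallah, Toso and Anderson \cite{fallah} allow heterogeneity within a cluster, measured in Frobenius norm, and keep the warm start. Ali, Maity and Arafa \cite{ali} remove the warm start, using separated eigenspaces and a number of rollouts linear in the dimension. Mixture methods \cite{kong,chenpoor,bakshi,rui} handle short records when the population consists of a few distinguishable types.

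We return to the spectral-norm heterogeneity that motivated this line of work, and impose no structure on the fleet. Let $\epsilon_i(k)$ be the spectral distance from system $i$ to its $k$-th nearest system. An oracle that knows these distances can choose the best group to pool. At a fixed noise level its error has order
\[
\text{oracle error}=\min_k\Big\{\epsilon_i(k)+\sqrt{d/(kN)}\Big\}.
\]
The difficulty in matching it is that least-squares residuals measure Frobenius distance. A peer at spectral distance $\epsilon$ can be at Frobenius distance of order $\epsilon\sqrt d$. A stranger that differs by one unstable mode can be at Frobenius distance one. The stranger then looks much closer than the peer.

\begin{theorem}[main result, informal]
Let $r=\text{oracle error}+\log(Md)/\sqrt N$, and let $m$ be the size of the oracle's group. With high probability:
\begin{enumerate}
\item There is an estimator with spectral error $\lesssim r$.
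\item Under the bipartite planted clique conjecture, every polynomial-time estimator has constant error on some fleets with $r\to0$, however it designs its experiments.
\item On any trajectory, a polynomial-time online algorithm satisfies
\[
\text{prediction error}\ \lesssim\ r\,\|(x_t,u_t)\|+\text{disturbance bound}
\]
at all but $8\log(M/m)$ time steps.
\item Given also a few rollouts with shared excitation, a polynomial-time controller attains the average-cost guarantee of known-model $\mathcal H_\infty$ design up to a factor $1+O(r)$. Its transient is polynomial in $M/m$ and independent of $d$.
\end{enumerate}
\end{theorem}

The second and third statements are compatible because the hard task is to find a direction in which a model is wrong. A trajectory can only suffer from such a direction by revealing it, and we show that logarithmically many revealed directions are enough.

\emph{Contributions}: To our knowledge, these are the first guarantees at the oracle's spectral rate with unknown peers and $N\ll d$. Theorem~\ref{thm:online} gives the online bound, and Proposition~\ref{prop:lower} shows that both terms of the oracle error are necessary in it. Theorems~\ref{thm:offline} and~\ref{thm:hard} show that offline identification is possible but intractable. Gaps of this kind are known for passive Gaussian clustering \cite{even}. Ours persists without noise and under arbitrary adaptive inputs. Theorem~\ref{thm:control} then shows that collaborative control is computationally easier than collaborative identification. For comparison, a system that learns to control itself alone, without prior data, can suffer a transient exponential in $d$ \cite{chenhazan}. Joint stabilization was studied empirically in \cite{faradonbeh}.

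Several ingredients come from elsewhere. The online algorithm combines halving \cite{littlestone} and entropy maximization over capped weights \cite{warmuth} with resilience and filtering from robust statistics \cite{dkk,scv}. The offline estimator uses overlapping splits \cite{indyk} and the reuse of a holdout through short transcripts \cite{dwork}. The controller selects consistent models as in \cite{ho}, and compares systems on common probes as in \cite{alon}. The reduction uses the Gaussianization and cloning devices of \cite{mawu,bbh}.

\subsection{Notation}
The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. For $Z\succeq0$ we write $\|y\|_Z=\sqrt{y^\top Zy}$, and $\mathcal Z$ is the set of such matrices with unit trace. The entropy of a probability vector is $H(p)=-\sum_jp_j\log p_j$, with natural logarithms. Let $\cP_m$ be the set of probability vectors on $[M]$ with entries at most $1/m$. It is the convex hull of the uniform distributions on $m$-element sets. The letters $c,C$ denote positive universal constants. Running times refer to real arithmetic, and convex programs are treated as solved exactly.

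\section{Problem Formulation and Algorithm}

The fleet consists of $M$ systems
\[
x^{(j)}_{t+1}=\Theta_jz^{(j)}_t+w^{(j)}_t,\qquad
\Theta_j=[A_j\ \ B_j]\in\mathbb R^{n_x\times d},
\]
where $z_t=(x_t,u_t)$ stacks the state and the input, and $d=n_x+n_u$.

\begin{assume}\label{as:data}
We have $\|\Theta_j\|\le L$ for all $j$, where $L\ge1$. Each system supplies $N$ one-step rollouts $(z^{(j)}_l,y^{(j)}_l)$ with $y^{(j)}_l=\Theta_jz^{(j)}_l+w^{(j)}_l$. The vectors $z^{(j)}_l\sim\cN(0,I_d)$ and $w^{(j)}_l\sim\cN(0,\sigma^2I_{n_x})$ are all independent.
\end{assume}

This is the data model of \cite{toso} with unit excitation, keeping the first transition of each rollout. Fix $\delta\in(0,1)$, and put $\kappa=L+\sigma$ and $\ell=\log(4Md/\delta)$. Each system publishes one matrix,
\[
\tT_j=\frac1N\sum_{l=1}^Ny_l^{(j)}z_l^{(j)\top}.
\]
It is unbiased, but its rank is at most $N$, so it is a poor model when $N\ll d$.

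\begin{definition}
A pair $(r,m)$ is \emph{admissible} for system $i$ if there is a set $\mathcal C_i$ of $m$ systems, its \emph{peers}, with $\|\Theta_j-\Theta_i\|\le r$ for all $j\in\mathcal C_i$, and if
\begin{equation}\label{eq:adm}
c_0\kappa^2\Big(\frac{d}{mN}+\frac{\ell}{N}\Big)\le r^2\le\kappa^2 .
\end{equation}
Here $c_0$ is a large universal constant. We write $p^\star$ for the uniform distribution on $\mathcal C_i$.
\end{definition}

When an admissible pair exists, the smallest admissible $r$ has order
\[
\min_k\Big\{\epsilon_i(k)+\kappa\sqrt{d/(kN)}\Big\}+\kappa\sqrt{\ell/N}.
\]
Nothing is assumed about how far the remaining systems are from system $i$.

\begin{problem}
System $i$ is deployed, with disturbances satisfying $\|w_t\|\le W$ for a known $W$. At time $t$ it sees $z_t$, predicts its next state, and then observes $x_{t+1}=\Theta_iz_t+w_t$. The sequences $z_t$ and $w_t$ are arbitrary and may depend on the rollouts. We seek prediction errors of order $W+r\|z_t\|$, the guarantee of a model with spectral error $r$.
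\end{problem}

Our algorithm keeps a distribution $p$ over possible peers. Given the local predictions $v_j=\tT_jz_t$, it measures their spread around a point $y$ by
\[
f_v(p,y)=\max_{Z\in\mathcal Z}\sum_jp_j\|v_j-y\|_Z .
\]
The sum is linear in $p$, convex in $y$ and concave in $Z$. Hence every optimization below is a convex program.

\begin{algorithm}[h]
\caption{\texttt{Online Personalized Identification}}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\tT_1,\dots,\tT_M$ and $r,m,W$. Set $\cP\gets\cP_m$.
\For{$t=0,1,\dots$}
\State \textbf{Peer estimation:} $p\gets\arg\max_{q\in\cP}H(q)$
\State $v_j\gets\tT_jz_t$ for all $j$, \quad $\rho_t\gets W+2r\|z_t\|$
\State \textbf{Prediction:} $\widehat x_{t+1}\gets\textsc{Center}(p,v,\rho_t)$
\State \textbf{Correction:} if $\|x_{t+1}-\widehat x_{t+1}\|>22\rho_t$, set $\cP\gets\{q\in\cP:f_v(q,x_{t+1})\le\rho_t\}$
\EndFor
\Function{Center}{$\omega,v,\rho$}
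\Loop
\State find a saddle point $(y,Z)$ of $\sum_j\omega_j\|v_j-y\|_Z$ on $\mathrm{conv}\{v_j\}\times\mathcal Z$
\State $\tau_j\gets\|v_j-y\|_Z$; \ if $\sum_j\omega_j\tau_j\le10\rho$, \Return $y$
\State $\omega_j\gets\omega_j\big(1-\tau_j/\max\{\tau_k:\omega_k>0\}\big)$ for all $j$
\EndLoop
\EndFunction
\end{algorithmic}
\end{algorithm}

Each pass through the inner loop sets a weight to zero, so \textsc{Center} stops within $M+1$ passes.

\begin{remark}
The error of a local prediction $v_j$ can have norm of order $\kappa\sqrt{d/N}\,\|z_t\|$, so Euclidean distances between local predictions are dominated by noise. The function $f_v$ evaluates all systems with the same $Z$. The next lemma shows that no direction is very noisy for many systems at once.
\end{remark}

\section{Theoretical Guarantees}

Assumption~\ref{as:data} is in force unless stated otherwise. All proofs are in the Appendix.

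\subsection{Online Prediction}

\begin{lemma}\label{lem:conc}
With probability at least $1-\delta$, for every pair $(r,m)$ satisfying \eqref{eq:adm}, every $p\in\cP_m$, and all unit vectors $a,b$,
\[
\sum_jp_j\big|a^\top(\tT_j-\Theta_j)b\big|\le r/8 .
\]
\end{lemma}

\begin{lemma}\label{lem:center}
Suppose that $f_v(q,y^\star)\le\rho$ for some point $y^\star$ and some probability vector $q$ with $\|q-p\|_1\le1/2$. Then $\|\textsc{Center}(p,v,\rho)-y^\star\|\le22\rho$.
\end{lemma}

The first lemma ensures that corrections never exclude $p^\star$. The second ensures that each correction moves $p$ by a constant distance, which uses up a constant amount of entropy.

\begin{theorem}\label{thm:online}
With probability at least $1-\delta$ over the rollouts, the following holds for every system $i$, every pair $(r,m)$ admissible for it, and every deployment sequence. Algorithm~\ref{alg:main} satisfies
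\[
\|x_{t+1}-\widehat x_{t+1}\|\le22\big(W+2r\|z_t\|\big)
\]
for all but at most $8\log(M/m)$ values of $t$.
\end{theorem}

The number of exceptions does not depend on the dimension, the accuracy or the horizon. For $K$ equal clusters of spectral diameter at most $r$, separated or not, it is at most $8\log K$. The pair $(r,m)$ need not be known.

\begin{corollary}\label{cor:adapt}
Let $r$ increase through those values $\kappa2^{-s}$, $s=0,1,\dots$, for which some $m\le M$ satisfies \eqref{eq:adm}. Run Algorithm~\ref{alg:main} with the least such $m$, and restart with the next $r$ whenever $\cP$ becomes empty. On the event of Lemma~\ref{lem:conc}, if $(r^\star,m^\star)$ is admissible, the error is at most $22(W+4r^\star\|z_t\|)$ at all but $(1+\log_2N)(1+8\log M)$ steps.
\end{corollary}

At a constant factor below the oracle error, the number of exceptions becomes linear in the dimension.

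\begin{prop}\label{prop:lower}
Let $n_x=n_u=n$, $N\le n/2$, $\sigma>0$, $0<\epsilon\le L$ and $k\le M$. In each case below there are a random fleet and inputs for system $1$ with the following property. With probability at least $1-Cne^{-cn}$, the fleet is as described, has norms at most $L$, and any given predictor errs by at least $cs\|z_t\|$ at each of the first $\lfloor n/2\rfloor$ steps, although $W=0$.
\begin{enumerate}
\item[(a)] All systems are within distance $\epsilon$ of system $1$, and $s=\epsilon$.
\item[(b)] Systems $1,\dots,k$ are known to be identical, and $s=\min\{L,\sigma\sqrt{n/(kN)}\}$.
\end{enumerate}
\end{prop}

\subsection{Offline Identification}

The rollouts contain enough information to avoid the exceptions altogether.

\begin{theorem}\label{thm:offline}
Suppose that each system supplies a second, independent set of $N$ rollouts. There is an estimator with the following property. With probability at least $1-2\delta$, every system $i$ that is given an admissible pair $(r,m)$ with $r\ge C\kappa\ell/\sqrt N$ obtains a model with $\|\hT_i-\Theta_i\|\le26r$.
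\end{theorem}

This estimator searches over all pairs of directions. We show that it has no efficient substitute, assuming the following conjecture \cite{bb}.

\begin{conj}[bipartite planted clique]\label{conj}
Let $M$ and $n$ be polynomially related, $m=o(\sqrt M)$ and $s=o(\sqrt n)$. Consider testing an $M\times n$ matrix of independent uniform bits against the same matrix with a uniformly random $m\times s$ submatrix set to one. No randomized polynomial-time test keeps the sum of its two error probabilities bounded away from one for all large $n$.
\end{conj}

The \emph{worst-case cost} of a static gain $u=Fx$ is $\limsup_T\sup_w\frac1T\sum_{t<T}\|z_t\|^2$, where $x_0=0$ and $\|w_t\|\le W$ with $W>0$.

\begin{theorem}\label{thm:hard}
Assume Conjecture~\ref{conj}. Fix $L\ge9$, $\sigma\ge0$ and $\beta\in(0,1/2)$. Let $n_x=n_u=n$, $M=n^5$, $\epsilon\le1$ and $N\le\epsilon^2n^{1/2-\beta}$. Consider fleets with $\|\Theta_j\|\le L$ in which every system has $n^2$ systems within distance $\epsilon$ and admits a static gain with $\mathcal H_\infty$ norm below $2$ from $w$ to $z$. Allow an algorithm $N$ transitions per system, from adaptively chosen states and inputs of any magnitude. No polynomial-time algorithm achieves either of the following with probability $2/3$, for all such fleets and all large $n$:
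\begin{enumerate}
\item[(a)] models with $\|\hT_i-\Theta_i\|\le L/12$ for all $i$;
\item[(b)] static gains with worst-case cost at most $(L/12)^2W^2$ for all $i$.
\end{enumerate}
\end{theorem}

For example, take $\epsilon=n^{-1/10}$ and $N\asymp n^{1/4}$. Theorem~\ref{thm:offline} gives error $O(n^{-1/10})$, while efficient estimators have constant error. Algorithm~\ref{alg:main} predicts at accuracy $O(n^{-1/10})$ with at most $24\log n$ exceptions.

\subsection{Control without Identification}

\begin{assume}\label{as:hinf}
For a known $\gamma$, there are unknown $F$ and $P_\star\succeq0$ such that, for all $x,w$ and $z=(x,Fx)$,
\[
\|z\|^2+\|\Theta_iz+w\|_{P_\star}^2\le\|x\|_{P_\star}^2+\gamma^2\|w\|^2 .
\]
\end{assume}

By the bounded real lemma \cite{boyd}, this holds for every $\gamma$ above the optimal state-feedback $\mathcal H_\infty$ norm of system $i$. It forces $\gamma\ge1$. With a known model it guarantees average cost $\gamma^2W^2$.

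An average of stabilizable models need not be stabilizable. To handle this we add \emph{shared rollouts}. In a shared rollout all systems use the same draw $z\sim\cN(0,I_d)$ of the initial state and input, with independent noises.

\begin{theorem}\label{thm:control}
Let system $i$ satisfy Assumption~\ref{as:hinf}, and let $(r,m)$ be admissible for it with $r\le1/(120\gamma^4)$. Suppose that $C(\kappa/r)^7\ell^2$ shared rollouts are available. Let $\|x_0\|,\|w_t\|\le W$ be chosen adaptively, but without access to shared rollouts that the controller has not yet used. There is a controller, with time per step polynomial in $M,d,\ell,\kappa/r$, such that with probability at least $1-2\delta$, for all $T$,
\[
\sum_{t<T}\|z_t\|^2\le(1+240\gamma^4r)\,\gamma^2W^2T+\frac{L^2}{r^2}\Big(\frac{2M}{m}\Big)^{\nu}W^2,
\qquad \nu=CL^2\gamma^8\log(2\gamma L).
\]
\end{theorem}

Consider the fleets of Theorem~\ref{thm:hard} with $\epsilon$ a small constant and $N\asymp\log^3n$. This controller has average cost at most $5W^2$. No efficient offline design of static gains guarantees $(L/12)^2W^2$, however large the constant $L$ is.

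\section{Conclusions and Future Work}

Not knowing one's peers costs little statistically, even when similarity is measured in spectral norm. It makes offline identification intractable under a standard conjecture, but online it costs only logarithmically many bad predictions.

Three limitations remain. We use one transition per rollout, so the rates do not improve with the rollout length. The statistical error scales with $L+\sigma$, so it matches Proposition~\ref{prop:lower} when $\sigma\gtrsim L$ and $m\lesssim d/\ell$, but not as the noise vanishes. Finally, the controller needs shared initial states, and the degree $\nu$ of its transient is large.

\section{Appendix}

Throughout, $E_j=\tT_j-\Theta_j$.

\subsection{Proof of Lemma~\ref{lem:conc}}

For unit vectors $a,b$, the variable $(a^\top y^{(j)}_l)(b^\top z^{(j)}_l)$ has mean $a^\top\Theta_jb$. It is a product of two Gaussians, so its sub-exponential norm is at most $C\kappa$. Fix a set $S$ of $k$ systems and signs $s_j$. Bernstein's inequality \cite{vershynin} gives, with probability at least $1-2e^{-t}$,
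\begin{equation}\label{eq:bern}
\Big|\sum_{j\in S}s_ja^\top E_jb\Big|\le C\kappa\big(\sqrt{kt/N}+t/N\big).
\end{equation}
Take $t=5d+2k\ell$. Apply a union bound over $k$, over the at most $(2M)^k$ signed sets, and over $1/4$-nets of the two spheres, which contain at most $81^d$ pairs. The failure probability is at most $2\sum_{k\ge1}(2Me^{-2\ell})^k\le\delta$. Passing from the nets to the spheres costs a factor two.

Now choose $s_j$ to be the sign of $a^\top E_jb$. For every $S$ of size $m$ and all unit $a,b$, we obtain
\[
\frac1m\sum_{j\in S}|a^\top E_jb|\le C\kappa(\sqrt\eta+\eta),
\qquad \eta=\frac{d/m+\ell}{N}\le\frac{r^2}{c_0\kappa^2}\le\frac1{c_0}.
\]
This is at most $r/8$ for large $c_0$. Taking convex combinations extends the bound to $\cP_m$. \qed

\subsection{Proof of Lemma~\ref{lem:center}}

Write the initial weights as $\omega=p=g+h$, where $g_j=\min(p_j,q_j)$. Whenever $\omega_j$ is multiplied by a factor, multiply $g_j$ and $h_j$ by the same factor. Then $g\le q$ throughout, so $f_v(g,y^\star)\le\rho$. We claim that
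\begin{equation}\label{eq:inv}
\|g\|_1-\|h\|_1\ge1/2
\end{equation}
always holds. It holds initially, because $\|h\|_1=\|p-q\|_1/2\le1/4$.

Let $(y,Z)$ be the current saddle point and let $\Delta=\|y-y^\star\|_Z$. Projecting onto $\mathrm{conv}\{v_j\}$ in the seminorm $\|\cdot\|_Z$ increases no distance to a point $v_j$. Hence $y$ minimizes $\sum_j\omega_j\|v_j-y\|_Z$ over the whole space. By the triangle inequality and \eqref{eq:inv},
\[
0\ge\sum_j\omega_j\big(\tau_j-\|v_j-y^\star\|_Z\big)
\ge\sum_jg_j\big(\Delta-2\|v_j-y^\star\|_Z\big)-\|h\|_1\Delta
\ge\Delta/2-2\rho .
\]
Thus $\Delta\le4\rho$ and $\sum_jg_j\tau_j\le\rho+\Delta\le5\rho$. If the loop continues, then $\sum_j\omega_j\tau_j>10\rho$, so $\sum_jh_j\tau_j>\sum_jg_j\tau_j$. The update therefore removes more mass from $h$ than from $g$, which preserves \eqref{eq:inv}.

When the loop stops, $f_v(\omega,y)=\sum_j\omega_j\tau_j\le10\rho$. Take $Z=aa^\top$, with $a$ a unit vector along $y-y^\star$. Then
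\[
\|g\|_1\|y-y^\star\|\le f_v(\omega,y)+f_v(g,y^\star)\le11\rho .
\]
Since $\|g\|_1\ge1/2$, the lemma follows. \qed

\subsection{Proof of Theorem~\ref{thm:online} and Corollary~\ref{cor:adapt}}

Work on the event of Lemma~\ref{lem:conc}. We first show that $p^\star$ satisfies every constraint. Fix $Z\in\mathcal Z$ and let $\xi\sim\cN(0,Z)$. Then $\|e\|_Z=\sqrt{\pi/2}\,\mathbb E|\xi^\top e|$ for every $e$, and $\mathbb E\|\xi\|\le1$. Lemma~\ref{lem:conc} gives
\[
\sum_jp^\star_j\|E_jz_t\|_Z=\sqrt{\pi/2}\ \mathbb E\sum_jp_j^\star|\xi^\top E_jz_t|\le r\|z_t\|.
\]
Moreover $v_j-x_{t+1}=E_jz_t+(\Theta_j-\Theta_i)z_t-w_t$ and $\|\cdot\|_Z\le\|\cdot\|$. Hence $f_v(p^\star,x_{t+1})\le\rho_t$. The set $\cP$ therefore stays nonempty, compact and convex.

Let $p$ and $p'$ be the entropy maximizers before and after a correction. Entropy is $1$-strongly concave in $\|\cdot\|_1$ by Pinsker's inequality, and $p$ maximizes it over a convex set that contains $p'$. Thus
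\begin{equation}\label{eq:entropy}
H(p)-H(p')\ge\tfrac12\|p-p'\|_1^2 .
\end{equation}
We have $f_v(p',x_{t+1})\le\rho_t$, while the prediction erred by more than $22\rho_t$. Lemma~\ref{lem:center} forces $\|p-p'\|_1>1/2$. Each correction therefore lowers the entropy by more than $1/8$. On $\cP_m$ the entropy lies between $\log m$ and $\log M$, which proves the theorem.

For the corollary, the first grid value $r\ge r^\star$ is at most $2r^\star$. Its $m$ is at most $m^\star$, so the pair is admissible and is never abandoned. By \eqref{eq:adm} there are at most $1+\log_2N$ grid values. For each of them, the entropy argument allows at most $8\log M$ corrections that leave $\cP$ nonempty, and there is at most one that empties it. \qed

\subsection{Proof of Proposition~\ref{prop:lower}}

Take $k=1$ in case (a) and $\epsilon=L$ in case (b). Give systems $1,\dots,k$ the model $[0\ \ B]$, where $B$ has independent $\cN(0,\epsilon^2/(9n))$ entries. Give all other systems the zero model. Then $\|B\|\le\epsilon$ with probability at least $1-e^{-n/2}$.

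Let $U\in\mathbb R^{n\times kN}$ collect the inputs of the first $k$ systems. Given the data, the rows of $B$ are independent Gaussians with precision matrix $9n\epsilon^{-2}I+\sigma^{-2}UU^\top$. Let $b_t$, $0\le t<\lfloor n/2\rfloor$, be orthonormal eigenvectors of $UU^\top$ for its smallest eigenvalues $\lambda_t$. In case (a), $\lambda_t=0$. In case (b), $\mathrm{tr}(UU^\top)\le2kNn$ with probability at least $1-e^{-cn}$, and then $\lambda_t\le4kN$.

Start from $x_0=0$ and apply $u_t=L^tb_t$, so that $\|z_t\|\le\sqrt2L^t$. Given the data, the vectors $Bb_t$ are independent Gaussians with covariances $\varsigma_t^2I$, where $\varsigma_t^{-2}=9n\epsilon^{-2}+\lambda_t\sigma^{-2}$. Any prediction of $Bb_t$ from the past therefore errs by at least $\varsigma_t\sqrt n/2\ge cs$, except with probability $e^{-cn}$. A union bound over $t$ finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:offline}}

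Fix $i$ and work on the event of Lemma~\ref{lem:conc}. A \emph{test} is a pair $\xi=(a,b)$ of unit vectors. Define
\[
\theta_j(\xi)=a^\top\Theta_jb,\qquad \phi_j(\xi)=a^\top\tT_jb,\qquad \psi_j(\xi)=a^\top\tT'_jb,
\]
where $\tT'_j$ is formed from the second set of rollouts. Call $j$ \emph{bad} for $\xi$ if $|\phi_j-\theta_j|>r$. By Lemma~\ref{lem:conc}, fewer than $m/8$ systems are bad for any one test.

\emph{The estimator.} Start with $S=[M]$. Let $\mu(\xi)$ be the median of $\{\phi_j(\xi):j\in S\}$, taking the midpoint when $|S|$ is even. As long as there is a test for which at least $m/2$ members of $S$ have $\phi_j>\mu+11r$, select one by a fixed rule that depends only on $S$ and the first set of rollouts. Then take one of two steps.
\begin{itemize}
\item \emph{Minor step.} If $\psi_i\le\mu+6r$, delete from $S$ every $j$ with $\psi_j>\mu+9r$.
\item \emph{Major step.} If $\psi_i>\mu+6r$, delete from $S$ every $j$ with $\psi_j<\mu+3r$.
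\end{itemize}
Abort rather than take more than $M$ steps or more than $3\ell$ major steps. When no test qualifies, return any $\hT_i$ with $|a^\top\hT_ib-\mu(a,b)|\le13r$ for all tests.

\emph{Correctness.} Suppose for now that every value $\psi_j$ that is examined lies within $r$ of $\theta_j$. Then $|\psi_j-\psi_i|\le3r$ for every peer $j$. So no peer is deleted, and $|S|\ge m$.

In a minor step, some system with $\phi_j>\mu+11r$ is not bad. It has $\psi_j>\mu+9r$ and is deleted. In a major step, every system with $\phi_j\le\mu$ that is not bad is deleted. This removes at least $|S|/2-m/8\ge3|S|/8$ systems. There are thus fewer than $M$ steps, of which at most $\log M/\log(8/5)\le3\ell$ are major, and the procedure does not abort.

At the end, fix any test. More than $7m/8$ peers have $\phi_j\ge\theta_i-2r$, and fewer than $m/2$ members of $S$ have $\phi_j>\mu+11r$. Hence $\theta_i\le\mu+13r$. Replacing $a$ by $-a$ gives $|\theta_i-\mu|\le13r$. So $\Theta_i$ is a feasible output, and every feasible output is within $26r$ of it.

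\emph{Accuracy of the examined values.} Fix $j$ and condition on all data except $\tT'_j$. If $j\ne i$, then $\tT'_j$ affects the run only through the deletion of $j$, and it is not examined afterwards. The tests applied to it are therefore among the at most $M$ tests of the run in which $j$ is never deleted. That list does not depend on $\tT_j'$.

System $i$ is never deleted, so $\tT'_i$ affects the run only through the positions of the major steps. These can be chosen in at most $(M+1)^{3\ell}$ ways. In both cases, the tests applied to $\tT'_j$ belong to a list of at most $M(M+1)^{3\ell}\le e^{4\ell^2}$ tests that is independent of $\tT'_j$.

Apply \eqref{eq:bern} with $k=1$ and $t=6\ell^2$. Since $C\kappa\ell/\sqrt N\le r\le\kappa$ with $C$ large, the deviation is at most $r$. A union bound over the list and over $i,j$ gives failure probability at most $2M^2e^{-2\ell^2}\le\delta$. \qed

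\subsection{Proof of Theorem~\ref{thm:hard}}

Put $\lambda=L/3$, $s=\lceil n^{(1-\beta)/2}\rceil$, $\mu=1/\log n$ and $\tau=\epsilon/(6\sqrt n)$. We are given an instance of Conjecture~\ref{conj} with $m=n^2$. Let $R$ be the set of planted rows, and let $a$ be the indicator vector of the planted columns divided by $\sqrt s$. Under the null hypothesis $R=\emptyset$.

\emph{The fleet.} Draw a uniform unit vector $b\in\mathbb R^n$, and consider
\[
A_j=\Delta_j+\mathbf 1\{j\in R\}\,\lambda ab^\top,\qquad B_j=\lambda I,
\]
where the $\Delta_j$ have independent $\cN(0,\tau^2)$ entries. With probability $1-o(1)$, all $\|\Delta_j\|\le\epsilon/2\le\lambda/6$. Then $\|\Theta_j\|\le L$, and each system has $n^2$ systems within distance $\epsilon$. The gain $-A_j/\lambda$ yields $x_{t+1}=w_t$, and its $\mathcal H_\infty$ norm is at most $\sqrt{1+(7/6)^2}<2$. So the fleet belongs to the stated class. We now simulate it without knowing $R$ or $a$.

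\emph{From bits to Gaussians.} Let $\varphi$ be the standard normal density. Replace each one in the matrix by a draw from $\cN(\mu,1)$. Replace each zero by a draw from the density proportional to $(2\varphi(x)-\varphi(x-\mu))_+$, obtained by rejection sampling. A uniform bit becomes $\cN(0,1)$ up to total variation
\[
O\Big(\int(\varphi(x-\mu)-2\varphi(x))_+\,dx\Big)=e^{-\Omega(\log^2n)}.
\]
Up to total variation $o(1)$, and given $R$ and $a$, the rows are now independent with laws $\cN(\mathbf 1\{j\in R\}\mu\sqrt s\,a,I)$. To each row append $N-1$ fresh standard Gaussian vectors. Mix these $N$ vectors by an orthogonal matrix whose first column has all entries $1/\sqrt N$. This produces independent vectors
\[
h_{j,l}\sim\cN\big(\mathbf 1\{j\in R\}\mu\sqrt{s/N}\,a,\ I\big),\qquad l\in[N].
\]

\emph{Answering experiments.} The input term and the process noise can be added directly. By linearity, it suffices to supply $A_jq$ for a unit vector $q$ orthogonal to the states previously used on system $j$. If $|b^\top q|>\log n/\sqrt n$, stop and declare ``planted''. Otherwise set
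\[
\alpha=\frac{\lambda\,b^\top q}{\tau\mu\sqrt{s/N}},\qquad\text{so that}\qquad
|\alpha|\le6\lambda n^{-\beta/4}\log^2n\le1
\]
for large $n$. Answer $\tau(\alpha h_{j,l}+\sqrt{1-\alpha^2}\,\xi)$, using an unused $h_{j,l}$ and a fresh $\xi\sim\cN(0,I)$. Given $R,a,b$ and the earlier answers, this has law $\cN(\mathbf 1\{j\in R\}\lambda(b^\top q)a,\tau^2I)$. That is also the conditional law of $A_jq$, because $q$ is orthogonal to the earlier queries. The simulation is therefore exact until it stops.

\emph{The test.} If the algorithm finishes, declare ``planted'' when some $\|\widehat A_j\|>\lambda/2$. Suppose that it achieves (a). In the planted case, $\|A_j\|\ge5\lambda/6$ for $j\in R$, and the estimation error is at most $\lambda/4$. An early stop also gives the right answer. So the test is correct with probability at least $2/3-o(1)$.

In the null case all $\|A_j\|\le\lambda/6$. The fleet is independent of $b$, so an early stop has probability at most $2MNe^{-(\log n)^2/2}=o(1)$. The test is again correct with probability at least $2/3-o(1)$. This contradicts Conjecture~\ref{conj}.

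For (b), take any gain $F$ and any unit vector $e$, and let $w_t=\pm We$ with independent uniform signs. Then $\mathbb E\|x_t\|^2\ge W^2\|(A_j+\lambda F)e\|^2$ for $t\ge2$. A worst-case cost of at most $(L/12)^2W^2$ thus implies $\|A_j+\lambda F\|\le L/12$. The same test applies with $\widehat A_j=-\lambda F$. \qed

\subsection{Proof of Theorem~\ref{thm:control}}

Work on the event of Lemma~\ref{lem:conc}, and write $\Theta(q)=\sum_jq_j\tT_j$. As in Algorithm~\ref{alg:main}, the controller keeps a convex set $\cP$, initially $\cP_m$, and its entropy maximizer $p$. Its model is $\hT=\Theta(p)$. Lemma~\ref{lem:conc} gives, for $p,q\in\cP_m$,
\[
\|\Theta(p^\star)-\Theta_i\|\le2r,\qquad \|\Theta(p)-\Theta(q)\|\le L\|p-q\|_1+r .
\]
Suppose that each correction keeps $p^\star$ in $\cP$, and that the $k$-th one moves $\hT$ by $\zeta_k\ge2r$ in spectral norm. It then moves $p$ by at least $\zeta_k/(2L)$, so \eqref{eq:entropy} yields
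\begin{equation}\label{eq:budget}
\sum_k\zeta_k^2\le8L^2\log(M/m).
\end{equation}
In particular there are at most $J=\lfloor2(L/r)^2\log(M/m)\rfloor$ corrections. We verify both suppositions below.

\emph{Step 1: estimating a row.} Split the shared rollouts into $J+1$ batches, each of size $N_0\ge C(\kappa/r)^5\ell$. Given a unit vector $a$ and an unused batch, let $D_j$ be the batch average of $(a^\top(y^{(j)}-y^{(i)}))^2$. Let $S$ consist of the $m$ systems with smallest $D_j$, and put
\[
\widehat\theta_a=\frac1m\sum_{j\in S}\tT_j^\top a .
\]
Write $\Delta_j=\|(\Theta_j-\Theta_i)^\top a\|$ and $\eta=r^2/(4\kappa^2)$. For $j\ne i$, the ratio $D_j/(\Delta_j^2+2\sigma^2)$ has law $\chi^2_{N_0}/N_0$. It lies in $[1-\eta,1+\eta]$ except with probability $2e^{-N_0\eta^2/8}$. Each batch will be used for at most $3d$ vectors, chosen independently of it. So all these ratios lie in that interval with probability at least $1-\delta$, and we assume that they do.

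Every peer has $D_j\le(1+\eta)(r^2+2\sigma^2)$, and hence so does every member of $S$. For $j\in S$ this implies $\Delta_j^2\le r^2+4\eta(r^2+2\sigma^2)\le4r^2$. With Lemma~\ref{lem:conc} we obtain
\begin{equation}\label{eq:row}
\|\widehat\theta_a-\Theta_i^\top a\|\le3r .
\end{equation}

\emph{Step 2: design.} Let $\mathcal Q$ be the set of matrices $Q=\left[\begin{smallmatrix}X\\Y\end{smallmatrix}\right]\in\mathbb R^{d\times n_x}$ with $X=X^\top$ and $\|Q\|\le1$. Define
\[
\cM(\Theta,Q)=\begin{bmatrix}X-\gamma^{-2}I&\Theta Q&0\\ Q^\top\Theta^\top&X&Q^\top\\0&Q&I\end{bmatrix}.
\]
We first show that $\cM(\Theta_i,Q_\star)\succeq0$ for some $Q_\star\in\mathcal Q$. Assumption~\ref{as:hinf} implies $P_\star\succeq I+F^\top F$. Take $X=P_\star^{-1}$ and $Y=FX$, so that $Q_\star^\top Q_\star\preceq X\preceq I$. Every vector can be written as $(a,-P_\star x,e)$. With $z=(x,Fx)$, the quadratic form at this vector equals
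\[
\|a\|_X^2-\gamma^{-2}\|a\|^2-2a^\top\Theta_iz+\|x\|_{P_\star}^2-\|z\|^2+\|e-z\|^2 .
\]
Apply Assumption~\ref{as:hinf} with $w=\gamma^{-2}a$, and put $y=\Theta_iz+w$. The form is then at least $\|a\|_X^2-2a^\top y+\|y\|_{P_\star}^2\ge0$.

The controller solves the semidefinite program
\begin{equation}\label{eq:sdp}
\max_{Q\in\mathcal Q}\lambda_{\min}\big(\cM(\hT,Q)\big)=\min_{Z\in\mathcal Z}\max_{Q\in\mathcal Q}\mathrm{tr}\big(Z\cM(\hT,Q)\big),
\end{equation}
where equality holds by the minimax theorem.

Suppose that the value is below $-10r$. Take an orthonormal eigenbasis of an optimal $Z$. Since $\mathrm{tr}\big(Z(\cM(\Theta_i,Q_\star)-\cM(\hT,Q_\star))\big)>10r$, some basis vector $(a,b,e)$ has $2a^\top(\Theta_i-\hT)Q_\star b>10r$. As $2\|a\|\|b\|\le1$, its normalized first block $a$ satisfies $\|(\Theta_i-\hT)^\top a\|>10r$. The controller takes a new batch and, for the normalized first block $a\ne0$ of every basis vector, adds the constraint
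\[
\|\Theta(q)^\top a-\widehat\theta_a\|\le5r .
\]
By \eqref{eq:row}, $p^\star$ satisfies all these constraints, while $\hT$ violates one of them by more than $2r$. This is a correction of the required kind. The controller recomputes $\hT$ and solves \eqref{eq:sdp} again. No time step elapses.

Suppose now that the value is at least $-10r$, attained at $Q$. Put $h=\gamma^{-2}-10r\ge1/(2\gamma^2)$. Then $hI\preceq X\preceq I$. The controller sets $P=X^{-1}$ and plays $u_t=YPx_t$, so that $z_t=QPx_t$. Let $V_t=\|x_t\|_P^2$ and $e_t=x_{t+1}-\hT z_t$. We have
\begin{equation}\label{eq:equiv}
V_t/(2\gamma^2)\le\|z_t\|^2\le2\gamma^2V_t .
\end{equation}
Evaluate $\cM(\hT,Q)+10rI\succeq0$ at the vector $(a,-Px_t,z_t)$ with $a=Px_{t+1}$. This gives
\[
0\le V_t-V_{t+1}+\big(2a^\top e_t-h\|a\|^2\big)+10r\|Px_t\|^2-(1-10r)\|z_t\|^2 .
\]
The bracket is at most $\|e_t\|^2/h$, and $\|Px_t\|^2\le4\gamma^4\|z_t\|^2$. Hence
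\begin{equation}\label{eq:diss}
V_{t+1}\le V_t-(1-50\gamma^4r)\|z_t\|^2+\|e_t\|^2/h .
\end{equation}

\emph{Step 3: monitoring.} Put $r_0=1/(120\gamma^4)$ and $\bar V=12\gamma^4W^2$. Let $s_t=r$ if $V_t\le\bar V$, and $s_t=r_0$ otherwise. An \emph{alarm} occurs at time $t$ if $\|e_t\|>W+4s_t\|z_t\|$. The controller then adds the constraint
\[
\|x_{t+1}-\Theta(q)z_t\|\le W+2r\|z_t\|
\]
and returns to Step 2. This constraint keeps $p^\star$ and moves $\hT$ by at least $2s_t\ge2r$. So \eqref{eq:budget} holds and the batches never run out. Moreover, at most $J_0=2(L/r_0)^2\log(M/m)$ alarms occur with $V_t>\bar V$.

\emph{Step 4: the cost.} At a step without an alarm, $\|e_t\|^2\le(1+4s_t)W^2+5s_t\|z_t\|^2$. Also $1/h\le\gamma^2(1+20\gamma^2r)\le2\gamma^2$. Thus \eqref{eq:diss} gives
\begin{equation}\label{eq:step}
V_{t+1}\le V_t-(1-60\gamma^4s_t)\|z_t\|^2+(1+60\gamma^4s_t)\gamma^2W^2 ,
\end{equation}
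where $60\gamma^4s_t\le1/2$. Together with \eqref{eq:equiv}, this has two consequences.
\begin{itemize}
\item If $V_t>\bar V$, then $\|z_t\|^2\ge6\gamma^2W^2$, so $V_{t+1}\le V_t-\|z_t\|^2/4$.
\item If $V_t\le\bar V$, then $V_{t+1}\le(1-\frac1{4\gamma^2})V_t+\frac32\gamma^2W^2\le\bar V$.
\end{itemize}
After an alarm, with $V_{t+1}$ measured by the new $P$,
\[
V_{t+1}\le2\gamma^2(L\|z_t\|+W)^2\le\Gamma\max\{V_t,\bar V\},\qquad\Gamma=9\gamma^4L^2 .
\]
We have $V_0\le\bar V$, and the factor $\Gamma$ compounds only at alarms with $V_t>\bar V$. Therefore $V_t\le V_{\max}:=\Gamma^{1+J_0}\bar V$ at all times.

The alarms divide time into at most $J+1$ segments. Each segment has up to three consecutive parts.
\begin{itemize}
\item Steps without an alarm and with $V_t>\bar V$. Together they cost at most $4V_{\max}$.
\item Some number $T'$ of steps without an alarm and with $V_t\le\bar V$. Summing \eqref{eq:step} with $s_t=r$, they cost at most $2\bar V+(1+240\gamma^4r)\gamma^2W^2T'$.
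\item The step of the alarm, which costs at most $2\gamma^2V_{\max}$ by \eqref{eq:equiv}.
\end{itemize}
Adding over the segments gives
\[
\sum_{t<T}\|z_t\|^2\le(1+240\gamma^4r)\gamma^2W^2T+8\gamma^2(J+1)V_{\max}.
\]
Finally, $\Gamma^{J_0}=(M/m)^{2(120L\gamma^4)^2\log\Gamma}$. So the last term is at most $(L/r)^2(2M/m)^\nu W^2$ once the constant in $\nu$ is large enough. \qed

\end{document}
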